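# Output-Feedback Model Predictive Control for Almost Every LSTM Network: Approachability of the Equilibrium Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terzi, Bonassi, Farina and Scattolini proved that observer-based Model Predictive Control (MPC) asymptotically stabilizes a plant described by a Long Short-Term Memory (LSTM) network, provided that the weights satisfy an incremental stability inequality. For almost all weights, this paper replaces that hypothesis by a necessary and sufficient one. Fix a steady input in the interior of the input box, weights outside a closed set of measure zero, and a compact invariant set of states. Then an output-feedback MPC with sufficiently long horizons stabilizes an associated equilibrium if and only if every state of the set can be steered arbitrarily close to it. One measured output suffices, and neither stability nor observability of the network is assumed. The closed loop is exponentially stable, with linear gain from measurement noise and from disturbances that keep the state in the set. The main step uses Ax's theorem on exponentials to prove that almost every LSTM is detectable at these equilibria. A finite estimation window suffices, but no explicit bound on its length is obtained.

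## 1. Introduction

When a plant is easier to measure than to model from first principles, a common route to control is to fit a recurrent network to data and use it in a predictive controller. LSTM networks are a frequent choice. Their state is not measured, so the controller must work from the outputs.

Terzi et al. [1] proved stability for such a scheme. They associate with the weights a nonnegative $2\times2$ matrix $A_\delta$ and show that $\rho(A_\delta)<1$ implies Incremental Input-to-State Stability ($\delta$ISS). Their main theorem [1, Theorem 4] assumes this inequality, a convergent observer, and a plant that coincides with the network. It concludes that MPC asymptotically stabilizes the chosen equilibrium. Later work gave weight inequalities for deep networks [2] and for input-to-state stability in the infinity norm [3]. Schimperna and Magni [4] added output constraints and offset-free tracking, still assuming $\rho(A_\delta)<1$. That inequality excludes every network with an unstable equilibrium, or with two equilibria for one input.

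General output-feedback theory admits unstable plants, but assumes some form of detectability. The recent results [5, 6] need incremental detectability, which fails on an open set of LSTM weights (Section 4). Sontag's regulation theorem for analytic systems [7] and the exponential stabilization theorem of Andrieu et al. [8] need only detectability or observability at the target. These two continuous-time results are the closest precedents for the closed-loop analysis below.

Known genericity theorems do not supply the missing hypothesis. Those of Takens type [9, 10] use nonlinear perturbations of the output map, whereas an LSTM has an affine readout and finitely many weights. The observability theorem of Albertini and Sontag [11] concerns ungated networks and freely chosen inputs, whereas at a set-point the input is constant.

This paper proves that LSTM networks have the required detectability almost always. For a fixed constant input, and for weights outside a closed null set, every trajectory that reproduces the output of an equilibrium reaches that equilibrium in finite time (Theorems 1 and 2). The MPC of [1] is then combined with a different, event-triggered observer. For the same weights and an interior steady input, and with long enough horizons, this scheme is robustly exponentially stabilizing on a compact invariant set exactly when the equilibrium can be approached from every state of the set (Theorem 4). That condition is necessary even for a controller that measures the whole state. A companion result for arbitrary weights (Theorem 3) covers all the networks treated in [1].

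Section 2 studies the network, Section 3 presents the control design, and Section 4 gives an example. Conclusions are in Section 5, and the proofs are in the Appendix.

**Notation and basic definitions.** The $j$-th entry of $v$ is $v_{(j)}$, $\|\cdot\|$ is the 2-norm, $\|v\|_Q^2=v^TQv$, $\circ$ is the entrywise product, and $\rho$ is the spectral radius. "Null" refers to Lebesgue measure. Consider

$$\chi^+=f(\chi,u),\qquad y=g(\chi),\qquad u\in\mathcal U. \tag{1}$$

Throughout, $\mathcal X$ is a compact set with $f(\mathcal X\times\mathcal U)\subseteq\mathcal X$. An equilibrium $(\bar u,\bar\chi,\bar y)$ satisfies $\bar u\in\mathcal U$, $f(\bar\chi,\bar u)=\bar\chi$ and $g(\bar\chi)=\bar y$. Whenever $\mathcal X$ is involved, $\bar\chi\in\mathcal X$.

**Definition 1 (Silent trajectory).** A trajectory of (1) is *silent* for an equilibrium if $u(k)=\bar u$ and $y(k)=\bar y$ for all $k\ge0$.

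**Definition 2 (Approachability and controllability).** The equilibrium is *approachable* if every state of $\mathcal X$ can be steered into every neighborhood of $\bar\chi$ by inputs in $\mathcal U$. It is *exponentially controllable* if there are $\mu_c>0$ and $\lambda_c\in(0,1)$ such that every $\chi(0)\in\mathcal X$ admits inputs in $\mathcal U$ with

$$\|\chi(k)-\bar\chi\|+\|u(k)-\bar u\|\le\mu_c\lambda_c^k\|\chi(0)-\bar\chi\|,\qquad k\ge0. \tag{2}$$

**Definition 3 (Detectability).** For $\eta\in(0,1)$, the equilibrium is *$\eta$-detectable* if there are $K\ge1$ and $\gamma\geq0$ such that every trajectory in $\mathcal X$ with $u\equiv\bar u$ satisfies

$$\|\chi(K)-\bar\chi\|\le\eta^K\|\chi(0)-\bar\chi\|+\gamma\sum_{j=0}^K\|y(j)-\bar y\|. \tag{3}$$

**Definition 4 (Robust exponential stabilization).** Consider the perturbed plant

$$\chi(k+1)=f(\chi(k),u(k))+w(k),\qquad y(k)=g(\chi(k))+v(k), \tag{4}$$

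and put $d(k)=\|v(k)\|+\|w(k-1)\|$, with $w(-1)=0$. A controller is a sequence of maps $(y(0),\dots,y(k))\mapsto u(k)\in\mathcal U$. It is *robustly exponentially stabilizing* if there are $\mu>0$ and $\lambda\in(0,1)$ such that

$$\|\chi(k)-\bar\chi\|+\|u(k)-\bar u\|\le\mu\lambda^k\|\chi(0)-\bar\chi\|+\mu\sum_{j=0}^k\lambda^{k-j}d(j) \tag{5}$$

for all $k$, all $\chi(0)\in\mathcal X$, all $v$, and all $w$ that keep the state in $\mathcal X$.

## 2. LSTM networks

### 2.1 State space form

The network has $n\ge1$ neurons, $n_u\ge1$ inputs and $n_y\ge1$ outputs. Its state is $\chi=(x,\xi)\in\mathbb R^{2n}$, and $\mathcal U=[-u_{\max},u_{\max}]^{n_u}$. Let $\sigma(t)=1/(1+e^{-t})$, and let $p_*=W_*u+U_*\xi+b_*$ for $*\in\{f,i,c,o\}$. System (1) is then

$$
\begin{aligned}
x^+&=\sigma(p_f)\circ x+\sigma(p_i)\circ\tanh(p_c),\\
\xi^+&=\sigma(p_o)\circ\tanh(x^+),\\
y&=C\xi+b_y .
\end{aligned}\tag{6}
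$$

The *weights* are all the entries of $W_*,U_*,b_*,C,b_y$.

### 2.2 Bounds on the variables

Take $\xi_{\max}\ge1$, and let $\bar\sigma_f<1$ bound the entries of $\sigma(p_f)$ on $\mathcal U\times[-\xi_{\max},\xi_{\max}]^n$. There, $|x^+_{(j)}|\le\bar\sigma_f|x_{(j)}|+1$. Also, $|\xi^+_{(j)}|<1$ always. Hence, for $x_{\max}>1/(1-\bar\sigma_f)$, the box

$$[-x_{\max},x_{\max}]^n\times[-\xi_{\max},\xi_{\max}]^n \tag{7}$$

is invariant and every trajectory enters it. It can serve as $\mathcal X$, whatever the weights.

### 2.3 Detectability properties of LSTM networks

The first result places only an explicit rank condition on the recurrent weights. It does not restrict their size.

**Assumption 1.** Every $n\times n$ matrix whose $j$-th row is, for each $j$, the $j$-th row of one of $U_i,U_c,U_o$ is invertible.

**Theorem 1.** *Fix $W_*,U_*,b_*$ satisfying Assumption 1, an input $\bar u$, and a state $\bar\chi$ with $f(\bar\chi,\bar u)=\bar\chi$. For almost every $C$, every silent trajectory in $\mathbb R^{2n}$ reaches $\bar\chi$ in finite time.*

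**Theorem 2.** *Fix $\bar u\in\mathcal U$. There is a closed null set $\mathcal N_{\bar u}$ of weights outside which every equilibrium with input $\bar u$ has the following properties:*

1. *its linearization is controllable and observable;*
2. *every silent trajectory reaches it in finite time.*

The complement of $\mathcal N_{\bar u}$ is open and dense, so both properties survive sufficiently fine rounding of the weights.

**Corollary 1.** *For weights outside $\mathcal N_{\bar u}$, every equilibrium in $\mathcal X$ with input $\bar u$ is $\eta$-detectable for all $\eta\in(0,1)$. If it is also approachable and $\bar u\in\operatorname{int}\mathcal U$, it is exponentially controllable.*

## 3. Control design

### 3.1 Observer design

An observer that converges for all inputs need not exist (Section 4). The one used here keeps its estimate until the measurements contradict it.

Choose $\eta\in(0,1)$, $\varepsilon>0$ and a window length $M\in\{1,2,\dots,\infty\}$. Define the threshold

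$$\vartheta(0)=0,\qquad\vartheta(k+1)=\eta\vartheta(k)+\|\hat\chi(k)-\bar\chi\|. \tag{8}$$

For $k\ge1$, let $\tilde\chi(k)=f(\hat\chi(k-1),u(k-1))$, and set $\hat\chi(k)=\tilde\chi(k)$ if

$$\|y(k)-g(\tilde\chi(k))\|\le\varepsilon\vartheta(k). \tag{9}$$

Otherwise, and also at $k=0$, a *reset* occurs. With $t=t(k)=\max\{0,k-M\}$, minimize

$$\eta^{k-t}\|z(t)-\bar\chi\|+\sum_{j=t}^k\eta^{k-j}\|y(j)-g(z(j))\|+\sum_{j=t+1}^k\eta^{k-j}\|z(j)-f(z(j-1),u(j-1))\| \tag{10}$$

over $z(t),\dots,z(k)\in\mathcal X$, and set $\hat\chi(k)=z(k)$. Discounted costs of this kind come from moving horizon estimation [12]. Keeping a hypothesis while it explains the data is an idea of supervisory control [13].

### 3.2 Model Predictive Control design

As in [1], let $\Delta(\chi)=(\|x-\bar x\|,\|\xi-\bar\xi\|)^T$. Given $\chi_0\in\mathcal X$, minimize

$$\sum_{j=0}^{N-1}\big(\|\chi_j-\bar\chi\|_Q^2+\|u_j-\bar u\|_R^2\big)+\|\Delta(\chi_N)\|_P^2 \tag{11}$$

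subject to $\chi_{j+1}=f(\chi_j,u_j)$ and $u_j\in\mathcal U$. Here $Q,R\succ0$ and $P\succeq0$. Let $\kappa(\chi_0)$ be the first input of a minimizer, and apply

$$u(k)=\kappa(\hat\chi(k)). \tag{12}$$

Both optimization problems have global minimizers by compactness, and any selection is allowed. The next statement is a standard long-horizon estimate, see [14].

**Proposition 1.** *Let (2) hold, and set*

$$b=\frac{\mu_c^2}{\lambda_{\min}(Q)}\left(\frac{\max\{\|Q\|,\|R\|\}}{1-\lambda_c^2}+\|P\|\right).$$

*If $N>1+b^2$, there are $\mu_0>0$ and $\lambda_0\in(0,1)$ such that the solutions of $\chi^+=f(\chi,\kappa(\chi))$ in $\mathcal X$ satisfy*

$$\|\chi(k)-\bar\chi\|+\|\kappa(\chi(k))-\bar u\|\le\mu_0\lambda_0^k\|\chi(0)-\bar\chi\|. \tag{13}$$

**Theorem 3.** *Consider the plant (4), (6), with arbitrary weights and an equilibrium in $\mathcal X$.*

1. *If some controller is robustly exponentially stabilizing, the equilibrium is exponentially controllable and $\eta$-detectable for some $\eta$.*
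2. *Conversely, let the equilibrium be $\eta$-detectable and let (13) hold. For every $\varepsilon>0$ there is a finite $M_0$ such that the scheme (8)–(12) is robustly exponentially stabilizing for all $M_0\le M\le\infty$. The constants do not depend on $M$, and $\|\hat\chi(k)-\chi(k)\|$ obeys the same bound (5).*

Together with Section 2.3, this gives the main result.

**Theorem 4.** *Let $\bar u\in\operatorname{int}\mathcal U$, and let the plant be (4), (6), with weights outside the closed null set $\mathcal N_{\bar u}$. Let $\mathcal X$ be compact and invariant, and let $\bar\chi\in\mathcal X$ be any equilibrium state for $\bar u$. Fix any $Q,R\succ0$, $P\succeq0$, $\eta\in(0,1)$ and $\varepsilon>0$. The following are equivalent.*

1. *The equilibrium is approachable.*
2. *For every sufficiently large $N$ there is a finite $M_0$ such that the scheme (8)–(12) is robustly exponentially stabilizing for all $M_0\le M\le\infty$.*

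**Remark 1.** Theorem 3 also covers every network with $\rho(A_\delta)<1$, including those in $\mathcal N_{\bar u}$, and allows $\bar u\in\partial\mathcal U$. On the invariant box of [1], the proof of [1, Theorem 2] gives $\Delta(f(\chi,\bar u))\le A_\delta\Delta(\chi)$ entrywise. Hence (2) holds with $u\equiv\bar u$, and (3) holds for $\rho(A_\delta)<\eta<1$. With $P=\|Q\|\sum_{k\ge0}(A_\delta^k)^TA_\delta^k$, appending $\bar u$ to the shifted optimal sequence lowers the cost by at least the first stage cost. So (13) holds for every $N\ge1$.

### 3.3 Model-plant mismatch and robustness

By (5), modeling errors with $d(k)\le\bar d$ cause an asymptotic deviation of at most $\mu\bar d/(1-\lambda)$. As observed in [15], a convolution bound also gives tolerance to unmodeled dynamics.

**Corollary 2.** *Let (5) hold, and denote its left side by $E(k)$. If $d(k)\le\nu\sum_{j=0}^k\lambda^{k-j}E(j)$ for all $k$, with $\mu\nu<(1-\lambda)^2$, then $E(k)\to0$ exponentially.*

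## 4. Illustrative example

This example exhibits an open set of networks that are not $\delta$ISS and have no observer converging for all inputs, although Theorem 4 stabilizes almost all of them. It also shows that an exceptional set is unavoidable.

Take $n=n_u=2$, $n_y=1$, $u_{\max}=2$, $W_c=U_c=4I$, $C=[1\ \ 1]$, and all other weights zero. Each neuron obeys

$$x^+=\tfrac12x+\tfrac12\tanh(4\xi+4u),\qquad\xi^+=\tfrac12\tanh x^+ .$$

The set $\mathcal X=[-2,2]^2\times[-1,1]^2$ is invariant for these and all nearby weights. For $\bar u=0$, the origin is an equilibrium with eigenvalues $0$ and $3/2$. By the implicit function theorem, nearby networks have an unstable equilibrium $\bar\chi$ near the origin.

*Approachability.* The feedback $u=\bar\xi-\xi$ takes values in $\mathcal U$. For the base network it gives $x^+=x/2$ and $\xi^+=\frac12\tanh(x/2)$, whose Jacobian has norm at most $\sqrt5/4$. For nearby weights the closed loop is still a contraction of $\mathcal X$, with fixed point $\bar\chi$. So $\bar\chi$ is approachable, and Theorem 4 stabilizes it for almost all nearby weights.

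*No convergent observer.* The equilibria of one neuron solve $4u=\phi(x)$, where $\phi(x)=\operatorname{artanh}x-2\tanh x$. This function is strictly convex on $(0,1)$, with $\phi(0)=0$, $\phi'(0)=-1$ and $\phi(1^-)=\infty$. It therefore has a root $x^*>0$ with $\phi'(x^*)>0$. Near $u=0$, the roots $0$ and $x^*$ give two nondegenerate branches of equilibria, with $\xi_0(u)$ strictly decreasing and $\xi_1(u)$ strictly increasing.

Under the input $(s,-s)$, compare the equilibria with $\xi=(\xi_1(s),\xi_0(-s))$ and $\xi=(\xi_0(s),\xi_1(-s))$. Their output difference changes sign at $s=0$. By the implicit function and intermediate value theorems, every nearby network has two distinct equilibria with the same input and the same output. It is not $\delta$ISS, and no observer converges at both equilibria.

*The exceptional set.* For the base network itself, $x=(x^*,-x^*)$ gives a nonzero equilibrium with $u=0$ and $y=0$. Thus (3) fails at the origin, and by Theorem 3 no controller is robustly exponentially stabilizing.

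## 5. Conclusion

For a fixed interior steady input and almost all weights, approachability on a compact invariant set is necessary and sufficient for robust exponential stabilization of an LSTM by output-feedback MPC. The detectability that general theories assume follows from the structure of the network.

The null set, the constants in (5) and the window $M_0$ are not explicit, although $M=\infty$ is always allowed. The optimization problems are assumed to be solved globally. Output constraints and offset-free tracking, treated in [4] for $\delta$ISS networks, are not addressed.

## 6. Appendix

Two published results are used.

**Property 1 (Analytic sets).** Let $E_0,E_1,\dots$ be real-analytic maps on $\mathbb R^q$. On any bounded set, their common zeros are the common zeros of finitely many of them. This follows from the Noetherianity of the ring of analytic functions on a closed cube [16]. The common zero set is therefore a real-analytic set. In particular, it is locally connected and is a countable union of analytic submanifolds [17, Section 2].

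**Property 2 (Ax [18, Theorem 3]).** Let $a_1,\dots,a_m$, $m\ge1$, be real-analytic functions on an open ball, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb R(a_1,\dots,a_m,e^{a_1},\dots,e^{a_m})$ has transcendence degree at least $m+1$ over $\mathbb R$.

### Instrumental lemmas

Let $\mathcal A$ be the ring of real-analytic functions on an open ball $O$. All fields below lie in its field of fractions. For a $\mathbb Q$-vector space $V$ with $\mathbb R\subseteq V\subseteq\mathcal A$, let $L(V)$ be the field generated by $V$ and $e^V$. Call $V$ *small* if $\dim_{\mathbb Q}(V/\mathbb R)<\infty$, and in that case put

$$\operatorname{pd}(V)=\operatorname{trdeg}_{\mathbb R}L(V)-\dim_{\mathbb Q}(V/\mathbb R).$$

By Property 2, $\operatorname{pd}(V)\ge1$ unless $V=\mathbb R$. This predimension, and the device of minimizing it, come from the theory of exponential fields [19, 20].

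Given finitely many functions in $\mathcal A$, let $H_0$ minimize $\operatorname{pd}$ among the small spaces containing them. Define

$$H_{h+1}=\mathcal A\cap L(H_h),\qquad H_\infty=\bigcup_hH_h .$$

These spaces increase, and $H_h$ is a real algebra for $h\ge1$. Both $\sigma$ and $\tanh$ map $H_h$ into $H_{h+1}$.

**Lemma 1.** *Let $h\ge1$ and $a_1,\dots,a_r\in H_h$. There are reals $\psi_l$, with $\psi_l=0$ exactly when $a_l\in H_{h-1}$, that have the following property. Every polynomial relation among the $\sigma(a_l)$ and $\tanh a_l$ with coefficients in $H_h$ remains true, with the same coefficients, when the arguments $a_l$ are replaced by $a_l+s\psi_l$, for any $s\in\mathbb R$.*

*Proof.* Choose $\tau_1,\dots,\tau_m\in H_h$, linearly independent over $\mathbb Q$ modulo $H_{h-1}$, such that $a_l-\sum_qn_{lq}\tau_q\in H_{h-1}$ for some integers $n_{lq}$.

We claim that the $e^{\tau_q}$ are algebraically independent over $L(H_{h-1})$. Suppose that they satisfy a relation. Its coefficients and the $\tau_q$ lie in $L(V_{h-1})$ for some small $V_{h-1}$ with $H_0\subseteq V_{h-1}\subseteq H_{h-1}$. Descending, choose small spaces $V_j$ with $H_0\subseteq V_j\subseteq H_j$ and $V_{j+1}\subseteq L(V_j)$, down to $V_0=H_0$. Replacing $V_j$ by $V_0+\dots+V_j$ keeps these inclusions and makes the chain increasing. Finally, put $V_h=V_{h-1}+\sum_q\mathbb Q\tau_q$.

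At each step, $L(V_{j+1})$ is algebraic over the field obtained from $L(V_j)$ by adjoining $\dim_{\mathbb Q}(V_{j+1}/V_j)$ exponentials. So $\operatorname{pd}$ never increases along the chain. The relation makes it decrease at the last step. This contradicts the choice of $H_0$ and proves the claim.

After clearing denominators, which vanish for no real arguments, a relation as in the statement becomes a Laurent polynomial in the $e^{\tau_q}$ over $L(H_{h-1})$. By the claim it is the zero polynomial. Hence $\tau_q$ may be replaced by $\tau_q+s\omega_q$ in the exponentials. Take reals $\omega_q$ linearly independent over $\mathbb Q$, and set $\psi_l=\sum_qn_{lq}\omega_q$. ∎

**Lemma 2.** *Let $h\ge1$. The following hold for scalar functions.*

*(a) If $x,p\in H_\infty$ and $\sigma(p)\tanh x\in H_h$, then $x\in H_{h-1}$.*

*(b) If $x,p_f,p_i,p_c\in H_h$ and $\sigma(p_f)x+\sigma(p_i)\tanh p_c\in H_h$, then $p_i\in H_{h-1}$ or $p_c\in H_{h-1}$.*

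*(c) If $a_l,\beta_l\in H_h$, the finite sum $\sum_l\beta_l\tanh a_l$ lies in $H_h$, and $a_j\notin H_{h-1}$, then*

$$\sum_{l:\,a_l=a_j}\beta_l-\sum_{l:\,a_l=-a_j}\beta_l=0 .$$

*Proof.* (a) We may assume $x\ne0$. Let $h'$ be the least index with $x,p\in H_{h'}$, and suppose $h'\ge h$. By Lemma 1 at level $h'$, the function $s\mapsto\sigma(p+s\psi_1)\tanh(x+s\psi_2)$ is constant, with $(\psi_1,\psi_2)\ne0$. Evaluate it at a point of $O$ where $x\neq0$. If $\psi_2\ne0$, it has exactly one zero. If $\psi_2=0$, it is strictly monotone. Both cases are impossible.

(b) Otherwise Lemma 1 gives $\psi_i\psi_c\ne0$ such that, at every point of $O$,

$$\sigma(p_i+s\psi_i)\tanh(p_c+s\psi_c)=\text{const}-x\,\sigma(p_f+s\psi_f).$$

The right side is monotone in $s$. The left side is not, because it has exactly one zero and tends to zero at one end of the real line.

(c) Discard the terms with $a_l\in H_{h-1}$, which lie in $H_h$, and merge terms with equal or opposite arguments. We must show that all resulting coefficients vanish. It suffices to do so on the dense subset of $O$ where $a_l\ne\pm a_m$ for all $l\ne m$.

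At such a point, Lemma 1 makes $\sum_l\beta_l\tanh(a_l+s\psi_l)$ constant in $s$, with all $\psi_l\neq0$. We conclude by the classical independence of these functions, see [21]. Change signs so that all $\psi_l>0$. Among the terms with $\beta_l\ne0$, if there are any, take one with the largest $\psi_l$. Its complex pole $s=(-a_l+\mathrm i\pi/2)/\psi_l$ is shared by no other such term, a contradiction. ∎

### Proof of Theorem 1

It suffices to use the first row $c^T$ of $C$.

*Step 1: an analytic family of silent trajectories.* Let $Z$ be the set of pairs $(c,\chi(0))$ whose trajectory under $\bar u$ satisfies

$$c^T(\xi(k)-\bar\xi)=0\qquad\text{for all }k\ge0. \tag{14}$$

By Property 1, $Z$ is a countable union of analytic submanifolds. By Sard's theorem, almost every $c_0$ is a regular value of the projection $(c,\chi(0))\mapsto c$ on all of them.

Fix such a $c_0$ and any $(c_0,\chi_0)\in Z$. The projection has a local analytic section through this point. So there is an analytic map $c\mapsto\chi(0)$ on a ball $O$ around $c_0$ that equals $\chi_0$ at $c_0$ and satisfies (14) identically.

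Regard the entries of $x(k),\xi(k),p_*(k)$ as elements of $\mathcal A$. Build the spaces $H_h$ from the entries of $c$ and $\chi(0)$. All the signals then lie in $H_\infty$. We show that $\chi(k)=\bar\chi$ on $O$ for all large $k$.

*Step 2: $\xi(k)\in H_1^n$ for every $k\ge1$.* Otherwise, for some $k\ge1$, the least $h$ with $\xi(k)\in H_h^n$ satisfies $h\ge2$. Then $p_*(k)\in H_h^n$, and $x(k)\in H_{h-1}^n$ by Lemma 2(a). Hence $x(k+1)\in H_{h+1}^n$.

There is a neuron $j$ for which none of $p_{i(j)}(k),p_{c(j)}(k),p_{o(j)}(k)$ lies in $H_{h-1}$. If not, one of the matrices $T$ of Assumption 1 would satisfy $T\xi(k)\in H_{h-1}^n$. Since $H_{h-1}$ is a real vector space, this would give $\xi(k)\in H_{h-1}^n$.

For this neuron, Lemma 2(b) gives $x_{(j)}(k+1)\notin H_h$. Equation (14) at time $k+1$ reads

$$\sum_lc_{(l)}\,\sigma(p_{o(l)}(k))\tanh x_{(l)}(k+1)=c^T\bar\xi .$$

Lemma 2(c) at level $h+1$ gives a set $J\ni j$ and signs such that

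$$\sum_{l\in J}\pm c_{(l)}\,\sigma(p_{o(l)}(k))=0 .$$

Substitute $\sigma(a)=\frac12(1+\tanh\frac a2)$ and apply Lemma 2(c) at level $h$, using $p_{o(j)}(k)\notin H_{h-1}$. The result is $\sum_{l\in J'}\pm c_{(l)}=0$ for some set $J'\ni j$. This cannot hold on the open set $O$.

*Step 3: all signals lie in one small space.* Let $k\ge1$. By Step 2 and Lemma 2(a), $p_*(k)\in H_1^n$ and $x(k),x(k+1)\in H_0^n$. By Lemma 2(b), for each $j$ one of $p_{i(j)}(k),p_{c(j)}(k)$ lies in $H_0$. Thus $\xi(k)\in T^{-1}H_0^n$ for one of the finitely many matrices $T$ of Assumption 1.

Consequently, the entries of $x(k),\xi(k),p_*(k)$, for all $k\ge1$, lie in a fixed finite sum of real multiples of $H_0$, which is a small space. They also lie in the real span $G$ of $H_0$. This span is finite-dimensional and is contained in $H_1$.

*Step 4: modulo constants, $x(k)$ takes finitely many values.* Consider

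$$\Sigma=\{(x,p,\xi)\in G^3:\ \xi=\sigma(p)\tanh x\}.$$

Evaluation at the rational points of $O$ defines $\Sigma$ by countably many analytic equations on $G^3$. By Property 1, $\Sigma$ is closed and locally connected.

By Lemma 2(a), $x\in H_0$ on $\Sigma$. So the continuous map $\Sigma\to G/\mathbb R$, $(x,p,\xi)\mapsto x+\mathbb R$, has countable image. It is therefore locally constant, and takes finitely many values on any bounded subset of $\Sigma$.

For $k\ge2$, the triples $(x_{(j)}(k),p_{o(j)}(k-1),\xi_{(j)}(k))$ belong to $\Sigma$. By Section 2.2 they are bounded at every point of $O$, hence bounded in the finite-dimensional space $G^3$. The assertion follows.

*Step 5: conclusion.* For $k\ge1$, let $V_k$ be the $\mathbb Q$-span of $\mathbb R$ and the entries of $x(l),p_*(l)$ with $l\ge k$. These spaces are small and decreasing, so $V_k=V$ for all $k$ from some $k_0$ on. Let $F$ be the field generated by $\mathbb R$ and $e^V$.

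For $k\ge k_0$, the entries of $\sigma(p_*(k))$, $\tanh p_c(k)$ and $\tanh x(k)$ lie in $F$. By (6), so do those of $\xi(k+1)$ and $p_*(k+1)$.

For each $j$, Step 4 gives $k'>k\ge k_0$ with $x_{(j)}(k')-x_{(j)}(k)=r\in\mathbb R$. Iterating (6) gives $x_{(j)}(k')=a\,x_{(j)}(k)+a'$ with $a,a'\in F$. Here $a$ is a product of forget gates, so $0<a<1$. Hence

$$x_{(j)}(k)=\frac{a'-r}{1-a}\in F,$$

and all later values of $x_{(j)}$ lie in $F$ as well.

Since $V=V_k$ for arbitrarily large $k$, we obtain $V\subseteq F$. Then $L(V)=F$ has transcendence degree at most $\dim_{\mathbb Q}(V/\mathbb R)$. Property 2 forces $V=\mathbb R$.

Thus $\xi(k)$ does not depend on $c$ for $k>k_0$. Since (14) holds on an open set, $\xi(k)=\bar\xi$ for these $k$. The second line of (6) then gives $x(k+1)=\bar x$. Evaluating at $c_0$ completes the proof. ∎

### Proof of Theorem 2

Let $\mathcal N_{\bar u}$ be the set of weights for which some equilibrium with input $\bar u$ violates item 1 or item 2.

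*The set is closed.* Suppose that weights $\theta_m\in\mathcal N_{\bar u}$ converge to $\theta\notin\mathcal N_{\bar u}$. One box (7) serves all these networks. Along a subsequence, the offending equilibria $\bar\chi_m$ converge to an equilibrium $\bar\chi$ of $\theta$. Item 1 is an open condition, so it holds at $\bar\chi_m$ for large $m$.

By observability, the map $\chi(0)\mapsto(y(0),\dots,y(2n-1))$ under $\bar u$ has injective derivative at $\bar\chi$. It is therefore injective on a fixed open ball $B$ around $\bar\chi$, for all weights near $\theta$.

For large $m$, the network $\theta_m$ has a silent trajectory that never reaches $\bar\chi_m\in B$. By injectivity, it never enters $B$. After discarding an initial segment, it lies in the box. A limit point of these initial states gives a silent trajectory of $\theta$ that never enters $B$, a contradiction.

*Item 1 holds almost everywhere.* An equilibrium is determined by its values $\bar p=(\bar p_f,\bar p_i,\bar p_c,\bar p_o)$ through the entrywise formulas

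$$\bar x=\frac{\sigma(\bar p_i)\circ\tanh\bar p_c}{1-\sigma(\bar p_f)},\qquad\bar\xi=\sigma(\bar p_o)\circ\tanh\bar x .$$

Define $\Psi(W,U,\bar p,C,b_y)=(W,U,b,C,b_y)$ by $b_*=\bar p_*-W_*\bar u-U_*\bar\xi$. This is an analytic map between spaces of equal dimension. The preimages of a weight vector correspond exactly to its equilibria with input $\bar u$.

Let $D$ be the product of the determinants of the controllability and observability matrices of the linearization, for the first input and the first output. It is an analytic function on the domain of $\Psi$. We show that $D\not\equiv0$.

Take $\bar p_c$ with no zero entry, so that $\bar x$ has none. Take $U_f=U_i=0$, and $U_c,U_o$ diagonal. The state matrix then splits into blocks

$$\begin{bmatrix}F_j&m_j\\S_jF_j&S_jm_j+m_j'\end{bmatrix},\qquad F_j=\sigma(\bar p_{f(j)})>0,\quad S_j=\sigma(\bar p_{o(j)})\tanh'(\bar x_{(j)})>0 .$$

The numbers $m_j,m_j'$ can be assigned freely through $U_c,U_o$. The block has determinant $F_jm_j'$ and trace $F_j+S_jm_j+m_j'$, so the $2n$ eigenvalues can be made real and distinct. No eigenvector of a block has zero second entry, because $S_jF_j\ne0$. Hence $c=(1,\dots,1)^T$ gives observability. The first column of the input matrix can be assigned freely through $W_c,W_o$, which gives controllability.

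Thus $\{D=0\}$ is null, and so is its image under $\Psi$.

*Item 2 holds almost everywhere.* Assumption 1 requires finitely many nonzero polynomials not to vanish, so it holds almost everywhere. By Sard's theorem applied to $(W,U,\bar p)\mapsto(W,U,b)$, almost every $(W,U,b)$ has at most countably many equilibria with input $\bar u$. For such weights, Theorem 1 gives item 2 at all these equilibria for almost every $C$. Since $\mathcal N_{\bar u}$ is closed, Fubini's theorem applies and shows that it is null. ∎

### Proof of Corollary 1

Observability of the linearization gives an open ball $B$ around $\bar\chi$ and a constant $\gamma'$ such that, under $\bar u$,

$$\|\chi(0)-\bar\chi\|\le\gamma'\sum_{j<2n}\|y(j)-\bar y\|\qquad\text{for }\chi(0)\in B .$$

Let $O_m$ be the set of initial states for which, at some $k\le m$, either $\|y(k)-\bar y\|>1/m$ or $\chi(k)\in B$. These sets are open and increasing, and they cover $\mathcal X$ by Theorem 2. So $\mathcal X\subseteq O_m$ for some $m$.

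Put $K=m+2n$. In the first case, $\|\chi(K)-\bar\chi\|\le m\operatorname{diam}(\mathcal X)\|y(k)-\bar y\|$. In the second, use the displayed bound at time $k$ and the Lipschitz continuity of $f$ on $\mathcal X\times\mathcal U$. In both cases (3) holds even without its first term.

For the second assertion, a stabilizing gain for the linearization gives (2) on a ball $B'$ around $\bar\chi$. Its inputs lie in $\mathcal U$ if $B'$ is small, because $\bar u$ is interior. By approachability, continuity and compactness, every state of $\mathcal X$ can be steered into $B'$ in a bounded number of steps. Outside $B'$ the quantity $\|\chi(0)-\bar\chi\|$ is bounded below, and $\mathcal X,\mathcal U$ are bounded. So (2) holds on $\mathcal X$ with a larger $\mu_c$. ∎

### Proof of Proposition 1

Let $J_N$ be the optimal value of (11). By (2), $J_N(\chi)\le b\lambda_{\min}(Q)\|\chi-\bar\chi\|^2$ for every $N$. Let $\ell_j$ be the stage costs along an optimal trajectory. Then $J_{N'}(\chi_j)\le b\ell_j$ for every horizon $N'$.

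Some $j\in\{1,\dots,N-1\}$ has $\ell_j\le J_N(\chi_0)/(N-1)$. Following the optimal trajectory from $\chi_1$ to $\chi_j$ and continuing optimally gives

$$J_N(\chi_1)\le J_N(\chi_0)-\ell_0+b\ell_j\le\Big(1-\frac1b+\frac b{N-1}\Big)J_N(\chi_0).$$

The factor is less than one. Together with $\ell_0\le J_N(\chi_0)$ and the upper bound on $J_N$, this proves (13). ∎

### Proof of Theorem 3

*Item 1.* Without disturbances, (5) gives (2). Starting from $\bar\chi$, it also shows that the controller answers the measurements $\bar y,\bar y,\dots$ with $\bar u,\bar u,\dots$. Now take any $\chi(0)\in\mathcal X$, with $w=0$ and $v(k)=\bar y-g(\chi(k))$. The input is then constantly $\bar u$, and (5) gives (3) for any $\eta\in(\lambda,1)$ and large $K$.

*Item 2.* Translate coordinates so that $\bar\chi,\bar u,\bar y$ are zero. Then $g$ is linear. The constants $\gamma_j\ge1$ below depend neither on $M$ nor on the trajectory.

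*Step 1: a priori bounds.* For any sequences $z(j)\in\mathcal X$ and $u(j)\in\mathcal U$, put $q(j)=\|u(j-1)\|+\|z(j)-f(z(j-1),u(j-1))\|$. Then, for $t\le k$,

$$\|z(k)\|\le\gamma_0\Big(\eta^{k-t}\|z(t)\|+\sum_{j=t}^k\eta^{k-j}\|g(z(j))\|+\sum_{j=t+1}^k\eta^{k-j}q(j)\Big). \tag{15}$$

To see this, compare $z$ on $[j,j+K]$ with the zero-input trajectory from $z(j)$. By Lipschitz continuity, they differ by at most a constant times the sum of $q$ over $(j,j+K]$. So (3) bounds $\|z(j+K)\|$ by $\eta^K\|z(j)\|$ plus a constant times the sums of $q$ and $\|g(z)\|$ over the block. Iterating, and using Lipschitz continuity on the last incomplete block, gives (15).

Along the closed loop, with $u(-1)=0$, define

$$
\begin{aligned}
S(k)&=\sum_{j=0}^k\eta^{k-j}\big(\|\chi(j)\|+\|u(j-1)\|\big),\\
\Gamma(k)&=\eta^{k-t(k)}\|\chi(t(k))\|+\sum_{j=0}^k\eta^{k-j}d(j),\\
Y(k)&=\|\hat\chi(k)\|+\vartheta(k)+S(k).
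\end{aligned}
$$

The plant trajectory is feasible in (10). So at a reset time $k$ the optimal cost is at most $\Gamma(k)$. Apply (15) to the minimizer $z_k$, and use $\|y(j)\|\le\|C\|\|\chi(j)\|+d(j)$. This gives

$$\|z_k(j)\|\le\gamma_1\big(S(j)+\eta^{j-k}\Gamma(k)\big),\qquad t(k)\le j\le k. \tag{16}$$

Equations (4), (8), (13) and (16), together with $d(k)\le\Gamma(k)$, yield

$$Y(0)\le\gamma_2\Gamma(0),\qquad Y(k)\le\gamma_2\big(Y(k-1)+\Gamma(k)\big). \tag{17}$$

*Step 2: a uniform decrease.* We claim that there is an integer $T\ge1$ such that, for all $M\ge T$, all closed-loop trajectories and all $s\ge0$,

$$\max_{1\le k\le T}\Gamma(s+k)\le\frac{Y(s)}T\quad\Longrightarrow\quad\min_{1\le k\le T}Y(s+k)\le\frac{Y(s)}2 . \tag{18}$$

Suppose that there is a counterexample for every $T$, and let $r_T=Y(s)$ in it. By (17), $r_T>0$. The numbers $r_T$ are bounded because $\mathcal X$ and $\mathcal U$ are. Move the time origin to $s$ and divide all signals by $r_T$. For $0\le k\le T$, the scaled $Y(k)$ lies in $[\frac12,(2\gamma_2)^k]$. For each fixed $k\ge1$, the scaled $\Gamma(k)$ tends to zero.

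Pass to a diagonal subsequence along which:

- $r_T\to r\ge0$;
- the scaled $\chi(k),u(k),\hat\chi(k),\vartheta(k),S(k)$ converge for every $k\ge0$;
- each $k\ge1$ is eventually always, or eventually never, a reset time;
- at each reset time $k\ge1$, the scaled $z_k(0),\dots,z_k(k)$ converge.

The last requirement can be met because the window contains $[0,k]$ for $T\ge k$ and (16) applies. Denote the limits by the same symbols. Then $Y(k)\ge\frac12$ for all $k$, and $\|z_k(0)\|\le\gamma_1$ by (16).

Let $f_r(\chi,u)=f(r\chi,ru)/r$ for $r>0$, and let $f_0$ be the linearization. This family is jointly continuous, and each $f_r$ is analytic on the whole space. The scaled disturbances and optimal costs (10) tend to zero. Hence $\chi$ and each $z_k$ are trajectories of $f_r$ under $u$, and

$$g(z_k(j))=g(\chi(j))\quad(0\le j\le k),\qquad\hat\chi(k)=z_k(k).$$

Between resets, $\hat\chi$ also follows $f_r$. The prediction error

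$$e(k)=\|g(\chi(k))-g(f_r(\hat\chi(k-1),u(k-1)))\|$$

is at least $\varepsilon\vartheta(k)$ at reset times and at most $\varepsilon\vartheta(k)$ at other times. In both cases,

$$\|g(\chi(k))-g(\hat\chi(k))\|\le\varepsilon\vartheta(k),\qquad k\ge1. \tag{19}$$

We next show that $\hat\chi(k)\to0$. This is trivial if $\hat\chi\equiv0$. Otherwise (8) gives $\vartheta(k)>0$ for all large $k$. Let $\varphi_j(\zeta)$ be the state of $f_r$ at time $j$, starting from $\zeta$ under the limit input. The maps

$$E_j(\zeta)=g(\varphi_j(\zeta))-g(\chi(j))$$

are analytic. By Property 1 there is $j_0$ such that, on $\|\zeta\|\le\gamma_1$, the vanishing of $E_0,\dots,E_{j_0}$ implies the vanishing of every $E_j$.

If there were infinitely many resets, we could take consecutive ones $k<k'$ with $k>j_0$ and $\vartheta(k')>0$. Then

$$e(k')=\|E_{k'}(z_k(0))\|=0<\varepsilon\vartheta(k'),$$

which is impossible at a reset. So there is no reset after some time $k_0$. On any fixed interval starting at $k_0$, the estimates before the limit eventually follow the nominal closed loop. Thus (13) passes to the limit and gives $\|\hat\chi(k)\|\le\mu_0\lambda_0^{k-k_0}\|\hat\chi(k_0)\|\to0$.

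Now $u(k)\to0$ by (13), $\vartheta(k)\to0$ by (8), and $g(\chi(k))\to0$ by (19). Apply (15) to the plant trajectories, divide by $r_T$ and pass to the limit. This gives $\chi(k)\to0$. Hence $S(k)\to0$ and $Y(k)\to0$, contradicting $Y(k)\ge\frac12$. This proves (18).

*Step 3: the convolution bound.* Choose $\alpha\in(\eta,1)$ with $\alpha^T\ge\frac12$, and put $\gamma_3=T(2\gamma_2)^T$. Let $s_0=0$, and let $s_{l+1}$ be the first $k>s_l$ at which $Y(k)\le Y(s_l)/2$ or $\Gamma(k)>Y(s_l)/T$. By (18), $s_{l+1}-s_l\le T$. By (17),

$$Y(k)\le(2\gamma_2)^{k-s_l}Y(s_l)\qquad(s_l\le k<s_{l+1}),$$

$$Y(s_{l+1})\le\max\big\{\alpha^{s_{l+1}-s_l}Y(s_l),\ \gamma_3\Gamma(s_{l+1})\big\}.$$

Induction gives $Y(k)\le\gamma_4\max_{j\le k}\alpha^{k-j}\Gamma(j)$, with $\gamma_4=2\gamma_3^2$.

Put $m(k)=\max_{j\le k}\alpha^{-j}Y(j)$. Since $\|\chi(j)\|\le Y(j)$, the definition of $\Gamma$ implies

$$m(k)\le\gamma_4\Big(\|\chi(0)\|+(\eta/\alpha)^Mm(k)+\sum_{j=0}^k\alpha^{-j}d(j)\Big),$$

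where the middle term is zero for $M=\infty$. Choose $M_0\ge T$ with $\gamma_4(\eta/\alpha)^{M_0}\le\frac12$. For $M\ge M_0$,

$$Y(k)\le2\gamma_4\Big(\alpha^k\|\chi(0)\|+\sum_{j=0}^k\alpha^{k-j}d(j)\Big).$$

Finally, $\|\chi(k)\|+\|\hat\chi(k)\|\le Y(k)$ and $\|u(k)\|\le\mu_0Y(k)$. This proves (5) and the bound on the estimation error. ∎

### Proof of Theorem 4

If the equilibrium is approachable, Corollary 1 makes it exponentially controllable and $\eta$-detectable. Proposition 1 gives (13) for $N>1+b^2$, and Theorem 3 gives the conclusion. Conversely, without disturbances, (5) provides inputs that steer every state of $\mathcal X$ asymptotically to $\bar\chi$. ∎

### Proof of Corollary 2

Choose $\alpha\in(\lambda,1)$ with $\mu\nu<(1-\lambda/\alpha)^2$, and put $m(k)=\max_{j\le k}\alpha^{-j}E(j)$. Summing two geometric series in (5) gives

$$m(k)\le\mu\|\chi(0)-\bar\chi\|+\mu\nu(1-\lambda/\alpha)^{-2}m(k).$$

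So $m$ is bounded, and $E(k)=O(\alpha^k)$. ∎
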